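# When the Sequence Selection Bound Saturates: The Left Tail of First-Order Kerr Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequence selection lower-bounds fiber capacity by keeping only the Gaussian input blocks that cause little nonlinear interference (NLI). For a cubic block-memoryless channel of length $n$, Secondini, Civelli, Forestieri, and Khan showed that their bound grows without limit with power if the NLI energy has a left-tail exponent below $n/3$. We determine this exponent for first-order Kerr NLI, after removal of the best phase rotation of each block. For periodic single-polarization blocks with $n\ge4$ and any power profile, it equals $n/3$ for all but finitely many values of dispersion. With ideal distributed amplification, it equals $n/3$ whenever the channel memory is a nonzero rational number of symbols. In these cases, the bound with a Gaussian decoding metric has a finite ceiling over all cost functions, acceptance rates, and powers. In contrast, two aligned polarizations at a Talbot length give unbounded growth, with pre-log $1/4+O(1/n)$. For the finite-memory triplet model with nonzero outermost coefficients, we give a ceiling independent of $n$. The ceilings apply to the selection bound in first-order models, not to channel capacity.

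**Index Terms.** Optical fiber communication, achievable information rate, constellation shaping, sequence selection, log canonical threshold.

## I. Introduction

Shaping over many symbols can reduce the NLI generated in a fiber [3]. Sequence selection [1], [2] measures how much can be gained in this way. It draws Gaussian blocks, rejects the costly ones, and subtracts the resulting rate loss from the achievable information rate (AIR).

The analysis in [1, Sec. IV] reduces the high-power behavior of this bound to one number. Suppose that the NLI energy of a block of $n$ symbols is below $\delta$ with probability of order $\delta^{n'}$ as $\delta\to0$. The bound then grows if $n'<n/3$, saturates if $n'=n/3$, and decays if $n'>n/3$. There, $n'$ is a free parameter of an assumed distribution. The simulations in [1, Sec. V-B] show slopes well below $n/3$, which points toward growth, although the authors stress that this is not a proof.

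Later work has studied the implementation and cost of selection [4], [5], and has modeled the NLI of given shaping schemes [6], [7]. Unbounded rates are known for other simplified channels with tailored receivers [8], [9]. To our knowledge, $n'$ has not been determined for any dispersive Kerr kernel.

We show that first-order Kerr NLI in one polarization is exactly critical, for each $n\ge4$ and outside a finite set of dispersion values. We also show why a measured slope cannot reveal this: in the block-memoryless model, the slope is below $n/3$ at *every* positive threshold.

The proof treats the tail exponent as a real log canonical threshold, as is done in singular learning theory [10]. We bound its complex counterpart for the resonant part of the Kerr term, familiar from the normal form of the Schrödinger equation [11]. A semicontinuity theorem [12], [13] then carries the bound to finite dispersion.

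Section II gives the model, and Section III reduces the problem to the finiteness of a volume. Section IV proves the main result, Theorem 2. Section V treats an example with unbounded growth and a channel with inter-block NLI. Section VI concludes.

*Notation:* Rates are in nats per complex symbol. Differential entropy is $h(\cdot)$, the conjugate transpose of $x$ is $x^\dagger$, and $\Gamma$ is the gamma function. The letters $c$ and $C$ denote positive constants that may depend on the link and on $n$.

## II. System Description and Problem Formulation

A block has $n$ symbols on each of $d\in\{1,2\}$ polarizations, and $N=nd$. As in [1, Sec. IV], the channel is

$$y=x+w+\xi,\qquad \xi=i\,\big(F(x)-\theta x\big). \tag{1}$$

Here $w$ is additive white Gaussian noise (AWGN) of variance $\sigma_w^2>0$, independent of $x$. The map $F$ is a homogeneous cubic with $x^\dagger F(x)$ real. The real number $\theta$ is the phase removed by the receiver. It is constant in [1], but our upper bounds for (1) allow any dependence on $x$.

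For periodic blocks, polarization $p$ carries the frequencies $(k+\nu_p)W/n$, $k=1,\dots,n$, with amplitudes $x_{p,k}$. For $d=1$, these are the unitary Fourier transform of $n$ sinc-pulse symbols at rate $W$. After dispersion compensation and ideal filtering, the first-order perturbation of the Schrödinger or Manakov equation is

$$F_{p,k}=\frac{\gamma L}{n}\sum_{q,a,b}H\!\Big(\frac{2\pi M}{n^2}(a+\nu_q-\nu_p)\,b\Big)\,x_{q,k+a}\,\bar x_{q,k+a+b}\,x_{p,k+b}. \tag{2}$$

The sum covers all in-band indices, and

$$H(\phi)=\int_0^1g(\zeta)e^{i\phi\zeta}d\zeta,\qquad M=2\pi\beta_2LW^2 .$$

The link has length $L$, dispersion $\beta_2$, nonlinear coefficient $\gamma>0$, and an integrable power profile $g\ge0$ with $H(0)>0$. Thus $|M|$ is the memory in symbols. The grid offset $\nu=\nu_2-\nu_1$ has the same effect as a constant differential group delay.

The best phase for a block is $\theta_x=x^\dagger F(x)/\|x\|^2$. It leaves the NLI energy

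$$\lambda(x)=\tfrac1N\|F(x)-\theta_xx\|^2, \tag{3}$$

which is homogeneous of degree six. Any other phase gives a larger cost, and hence a thinner left tail.

Sequence selection conditions i.i.d. circular Gaussian symbols of variance $P$ on a set $\mathcal B$ of probability $\eta>0$. We allow any measurable $\mathcal B$, and therefore any cost function. For the selected source, put

$$P_x=\tfrac1NE\|X\|^2,\qquad \sigma_\xi^2=\tfrac1NE\|\xi\|^2,\qquad D=\sigma_w^2+\sigma_\xi^2 .$$

Since $\operatorname{Re}x^\dagger\xi=0$, the output power is $P_x+D$. With an AWGN metric of variance $s$, the bound of [1, Sec. III-C] is therefore

$$I_\eta=\ln\Big(1+\frac Ps\Big)+\frac{P_x+D}{P+s}-\frac Ds-\frac1N\ln\frac1\eta . \tag{4}$$

We ask whether (4) is bounded over all $P$, $\mathcal B$, $\theta$, and $s$.

## III. Limits of Input Optimization via Sequence Selection

### A. Entropy Power

Let $P_h=e^{h(X)/N}/(\pi e)$, so that $P_h\le P_x$. Define

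$$\mathrm{SNR}(a)=\max_{P>0}\frac{P}{\sigma_w^2+aP^3}=\Big(\frac4{27a\sigma_w^4}\Big)^{1/3}.$$

**Lemma 1.** *Every selection satisfies $I_\eta\le\ln(1+P_h/D)$. In particular, $\sigma_\xi^2\ge aP_h^3$ implies $I_\eta\le\ln(1+\mathrm{SNR}(a))$.*

*Proof.* We have $h(X)/N=\ln(\pi P)+P_x/P+N^{-1}\ln\eta$. With $\alpha=P/(P+s)$, (4) becomes

$$I_\eta=\frac{h(X)}N-\ln(\pi\alpha s)-\frac{u}{\alpha s},\qquad u=(1-\alpha)^2P_x+\alpha^2D .$$

Now $\ln v+u/v\ge1+\ln u$ for $v>0$, and $u\ge P_xD/(P_x+D)$. Hence $I_\eta\le\ln(P_h/P_x+P_h/D)$. ∎

We will repeatedly use Gibbs' inequality: for $\psi\ge0$,

$$h(X)\le-E\ln\psi(X)+\ln\textstyle\int\psi . \tag{5}$$

### B. Left Tail and Ceiling

Put $\kappa=N/3$ and

$$V=\operatorname{vol}\{x:\lambda(x)\le1\}=\frac1{2N}\int_{\|x\|=1}\lambda(x)^{-\kappa}\,dx\ \in(0,\infty]. \tag{6}$$

*Threshold selection* means $\mathcal B=\{\lambda\le\delta\}$ and $\theta=\theta_x$. Its acceptance rate is $\eta(\delta)$.

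**Theorem 1.** *For the channel (1), the following hold.*

*(i) As $\delta\to0$, $\eta(\delta)/\delta^\kappa\to V/(\pi P)^N$. Moreover, at every $\delta>0$,*

$$\frac{d\ln\eta}{d\ln\delta}=\frac N3\Big(1-\frac{P_x}P\Big)<\frac N3 . \tag{7}$$

*(ii) If $V<\infty$, every input density satisfies*

$$E\lambda(X)\ge a_*P_h^3,\qquad a_*=\frac{\pi^3e^2\kappa}{\big(V\,\Gamma(1+\kappa)\big)^{1/\kappa}}, \tag{8}$$

*and every selection satisfies $I_\eta\le\ln(1+\mathrm{SNR}(a_*))$. Threshold selection with a suitable fixed $\delta$ achieves*

$$\liminf_{P\to\infty}I_\eta\ge\ln\mathrm{SNR}(a_*)-\frac13\ln\frac{e\,\Gamma(1+\kappa)^{1/\kappa}}{1+\kappa}. \tag{9}$$

*(iii) If $V=\infty$, threshold selection achieves $I_\eta\to\infty$ as $P\to\infty$.*

*Proof.* Homogeneity gives

$$\eta(\delta)=\frac{\delta^\kappa}{(\pi P)^N}\int_{\lambda\le1}e^{-\delta^{1/3}\|x\|^2/P}dx . \tag{10}$$

Monotone convergence and differentiation prove (i).

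For $\beta>0$, we have $\int e^{-\beta\lambda}=V\,\Gamma(1+\kappa)\beta^{-\kappa}$. Apply (5) with $\psi=e^{-\beta\lambda}$ and $\beta=\kappa/E\lambda$ to obtain (8). The ceiling follows from Lemma 1 and $\sigma_\xi^2\ge E\lambda$.

For the lower bounds, $s=D$ in (4) gives

$$I_\eta\ge\ln\frac{P\eta^{1/N}}{eD}. \tag{11}$$

Fix $\delta$ and let $P\to\infty$. By (10), $P\eta^{1/N}\to V^{1/N}\delta^{1/3}/\pi$, while $D\le\sigma_w^2+\delta$. This proves (iii). If $V<\infty$, the selected density tends to the uniform density on $\mathcal B$, so $\sigma_\xi^2\to\kappa\delta/(1+\kappa)$. Choosing this limit equal to $\sigma_w^2/2$ gives (9). ∎

The last term in (9) is $O(N^{-1}\ln N)$, and is below 0.01 nat for $N=256$. The ceiling is thus nearly attained at high SNR.

By (7), the slope at a finite threshold only records how much power the selection removes. If $V<\infty$, then $P_x/P\to0$ as $P\to\infty$ at fixed $\delta$: the selection succeeds by picking weak blocks.

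## IV. Analytical Results

### A. Critical Exponent of Kerr Interference

Besides (2), we consider *isolated blocks* in one polarization. They are spanned by the pulses $p(t-kT)$, $k=1,\dots,n$, where $p$ is band-limited with unit energy. Let $\varphi_k$ be the orthonormal basis obtained by applying the inverse square root of their Gram matrix. With $\varphi_k(z,t)$ its linear propagation and $u=\sum_kx_k\varphi_k$,

$$F_k=\gamma\int_0^Lg(z/L)\int|u|^2u\,\bar\varphi_k\,dt\,dz. \tag{12}$$

**Theorem 2.** *Let $n\ge4$. Then $V<\infty$ in each of the following cases.*

*(a) Periodic blocks with $d=1$, or with $d=2$ and fixed $\nu\notin\mathbb Z$: for every profile $g$ and all but finitely many real $M$.*

*(b) Periodic blocks with $d=1$, or with $d=2$ and $\nu\in\mathbb Q\setminus\mathbb Z$: for $g\equiv1$ and every rational $M\ne0$.*

*(c) Isolated blocks: for every link, every band-limited pulse, every $T_0>0$, and all but finitely many $T\ge T_0$.*

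*In these cases the left-tail exponent of (3) is exactly $N/3$, and the ceiling of Theorem 1 applies.*

The link in [1] has $g\equiv1$ and $|M|\approx340.9$. Lengthening it from 1000 km to about 1000.4 km gives $|M|=341$, and (b) then covers every $n\ge4$.

### B. From Real to Complex Integrals

For a polynomial map $f$ on $\mathbb C^m$, the *log canonical threshold* is

$$c_z(f)=\sup\{s:\|f\|^{-2s}\text{ is integrable near }z\}.$$

It is infinite where $f(z)\ne0$. We use three known facts.

1. If $f_{\mathsf T}(z)$ is polynomial in $z$ and in a parameter vector $\mathsf T$, then $\{(\mathsf T,z):c_z(f_{\mathsf T})\le s\}$ is a closed algebraic set for each $s$. This semicontinuity goes back to Varchenko; see [12] and [13, Sec. 9.5].
2. The number $c_z(f)$ is unchanged when a field automorphism of $\mathbb C$ is applied to $z$ and to the coefficients of $f$. This follows from its algebraic formula in terms of a resolution of singularities [13, Sec. 9.3].
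3. If $f$ has real coefficients, $z$ is real, and $s<c_z(f)$, then $\|f\|^{-s}$ is integrable near $z$ in $\mathbb R^m$. This follows from the same formula with a resolution defined over $\mathbb R$ [14].

We now treat $\bar x$ as an independent variable $y$. Let $\mathsf T=(F,F')$ range over all pairs of polynomial maps $\mathbb C^N\times\mathbb C^N\to\mathbb C^N$ of bidegrees $(2,1)$ and $(1,2)$. A physical channel defines such a pair through $F'(x,\bar x)=\overline{F(x,\bar x)}$. Put

$$f_{\mathsf T}(x,y,\theta)=(F-\theta x,\ F'-\theta y),\qquad s_0=\tfrac23N+1 .$$

Call $\mathsf T$ *regular* if $c_z(f_{\mathsf T})>s_0$ at every $z=(x,y,\theta)$ with $x\ne0$ and $y\ne0$. Nonzero multiples of a regular pair are regular, by rescaling $\theta$.

**Lemma 2.** *The irregular pairs form a closed algebraic set. A regular physical channel has $V<\infty$.*

*Proof.* By fact 1 and Chevalley's theorem, the irregular pairs form a constructible set. It remains to show that this set is closed in the Euclidean topology.

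The scaling $(x,y,\theta)\mapsto(\alpha x,\beta y,\alpha\beta\theta)$ multiplies the two halves of $f_{\mathsf T}$ by nonzero constants, so it preserves $c_z$. A point with $c_z\le s_0$ can thus be normalized to $\|x\|=\|y\|=1$. At such a point $f_{\mathsf T}=0$, so $|\theta|=\|F(x,y)\|$. Along a convergent sequence of irregular pairs, these points stay in a compact set. By fact 1, the limit pair is irregular.

For the second claim, write $x=u+iv$ and $y=u-iv$. An invertible linear combination of the components of $f_{\mathsf T}$ then has real coefficients in $(u,v,\theta)$. By fact 3, $\|F(x)-\theta x\|^{-s_0}$ is integrable over the compact real set $1\le\|x\|\le2$, $|\theta-\theta_x|\le1$. Since

$$\|F(x)-\theta x\|^2=N\lambda(x)+(\theta-\theta_x)^2\|x\|^2,$$

the integral over $\theta$ is at least $c\,\lambda(x)^{(1-s_0)/2}=c\,\lambda(x)^{-\kappa}$. Hence (6) is finite. ∎

### C. The Resonant Channel

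Index the $N$ modes by $k$. Let $\rho_k=x_ky_k$, let $S$ be the sum of all $\rho_l$, and let $S_k$ be their sum over the polarization of mode $k$. For $d=1$, or for $d=2$ and $\nu\notin\mathbb Z$, the terms of (2) with $(a+\nu_q-\nu_p)b=0$ form a multiple of the pair

$$\mathsf T_0:\qquad F_k=(S+S_k-\rho_k)x_k,\qquad F'_k=(S+S_k-\rho_k)y_k .$$

**Lemma 3.** *For $n\ge4$, the pair $\mathsf T_0$ is regular.*

*Proof.* Replace $\theta$ by the coordinate $\vartheta=S-\theta$. Then $f=f_{\mathsf T_0}$ has components $\ell_kx_k$ and $\ell_ky_k$, where $\ell_k=S_k+\vartheta-\rho_k$. Therefore

$$|\ell_k|\,|\rho_k|^{1/2}\le\|f\| . \tag{13}$$

*An integrability test.* Let $\mathcal A$ be a basis of the linear forms in $(\rho_1,\dots,\rho_N,\vartheta)$, and let $\Pi_{\mathcal A}$ be the product of the moduli of its elements. For $\alpha<1$, the function $\Pi_{\mathcal A}^{-2\alpha}$ is locally integrable in $(\rho,\vartheta)$.

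Lebesgue measure on $|x_k|,|y_k|\le R$ gives $\rho_k$ the density $2\pi\ln(R^2/|\rho_k|)$, which lies in every $L^q$ with $q<\infty$. By Hölder's inequality, $\Pi_{\mathcal A}^{-2\alpha}$ is also locally integrable in $(x,y,\vartheta)$. So is $G^{-2\alpha}$, for any weighted geometric mean $G$ of such products. Consequently, a bound $G\le C\|f\|^\sigma$ near $z$ implies $c_z(f)\ge\sigma$.

For every $j$, the set $\mathcal A_j=\{\ell_1,\dots,\ell_N,\rho_j\}$ is a basis. Indeed, if all $\ell_k$ vanish, then $\rho_k$ is constant on each polarization and $(n-1)\rho_k+\vartheta=0$. The equation $\rho_j=0$ then forces $\vartheta=0$ and $\rho=0$.

Fix $z$ with $x\ne0$, $y\ne0$, and $f(z)=0$. Call mode $k$ *active* if $(x_k,y_k)\ne(0,0)$ at $z$. An active mode satisfies $|\ell_k|\le C\|f\|$ near $z$.

*Case 1: there are two active modes $a,b$.* Choose two further modes $j,j'$ so that each polarization contains an even number of elements of $J=\{a,b,j,j'\}$. Set

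$$\mathcal C_j=\{\ell_k:k\in J\}\cup\{\rho_k:k\notin\{a,b,j\}\},$$

and define $\mathcal C_{j'}$ by exchanging $j$ and $j'$.

To see that $\mathcal C_j$ is a basis, suppose that its $N+1$ forms vanish. Modes of $J$ in the same polarization then have equal $\rho_k$. Since $\rho_{j'}=0$, all $\rho_k$ in the polarization of $j'$ vanish, and $\ell_{j'}=0$ gives $\vartheta=0$. The other polarization contains either no mode of $J$ or two. In the latter case $0=\ell_k=2\rho_k-\rho_k$ for both, so again $\rho=0$.

Now take $G=(\Pi_{\mathcal A_j}\Pi_{\mathcal A_{j'}})^{1/3}(\Pi_{\mathcal C_j}\Pi_{\mathcal C_{j'}})^{1/6}$. By (13),

$$G=|\ell_a\ell_b|\prod_{k\in\{j,j'\}}|\ell_k||\rho_k|^{1/2}\prod_{k\notin J}\big(|\ell_k||\rho_k|^{1/2}\big)^{2/3}\le C\|f\|^{4+2(N-4)/3}.$$

The exponent equals $s_0+1/3$.

*Case 2: only mode $a$ is active.* Then $\rho_a\ne0$ and $\ell_a=0$ at $z$. Another mode $b$ of the same polarization has $\ell_b=\rho_a\ne0$ at $z$, so $|\rho_b|\le C\|f\|^2$ nearby. With the basis $\mathcal D=\{\rho_1,\dots,\rho_N,\ell_a\}$,

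$$\Pi_{\mathcal A_b}^{2/3}\Pi_{\mathcal D}^{1/3}\le C|\ell_a||\rho_b|\prod_{k\ne a,b}\big(|\ell_k||\rho_k|^{1/2}\big)^{2/3}\le C\|f\|^{3+2(N-2)/3}.$$

The exponent equals $s_0+2/3$. ∎

### D. Proof of Theorem 2

By Lemma 2, for any regular pair there is a polynomial $\Delta$ that is nonzero at that pair and vanishes on all irregular pairs.

*(a)* Let $\mathsf T(M)$ be the pair (2), divided by $\gamma LH(0)/n$. Its coefficients are real-analytic in $M$. By the Riemann–Lebesgue lemma, $\mathsf T(M)\to\mathsf T_0$ as $|M|\to\infty$. Choose $\Delta$ with $\Delta(\mathsf T_0)\ne0$. The analytic function $\Delta(\mathsf T(M))$ has a nonzero limit at both ends of the real line, so it has finitely many zeros.

*(b)* Every nonzero argument of $H$ in (2) has the form $2\pi r$ with $r$ rational, and

$$H(2\pi r)=\frac1\pi\cdot\frac{e^{2\pi ir}-1}{2ir}.$$

Thus $\mathsf T(M)=\mathsf T_0+\pi^{-1}\mathsf T_1$, where $\mathsf T_1$ has algebraic coefficients. By Lemmas 2 and 3, $\mathsf T_0+\epsilon\mathsf T_1$ is irregular for only finitely many complex $\epsilon$. By fact 2, this finite set is invariant under all automorphisms of $\mathbb C$ that fix the algebraic numbers. It therefore contains no transcendental number. Since $1/\pi$ is transcendental, $\mathsf T(M)$ is regular.

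*(c)* Distinct translates of $p$ are linearly independent, and translation of a band-limited pulse is analytic in $L^2$ and $L^4$. The coefficients of (12) are thus real-analytic in $T>0$.

As $T\to\infty$, the Gram matrix tends to the identity, and every overlap involving distinct translates tends to zero. Hence (12) tends to a positive multiple of $F_k=\rho_kx_k$. With $\theta=S+\vartheta$, the corresponding map is, up to sign, the map $f$ of Lemma 3 for $d=1$. The limit is therefore regular, and we conclude as in (a). ∎

### E. Arbitrary Constellations

The ceiling concerns (4), which can be smaller than the AIR. For example, let $d=1$, $g\equiv1$, and $M=n^2$. Only $\mathsf T_0$ survives in (2), so subcarriers of equal, fixed modulus give $\xi=0$. With uniform phases, their rate grows with power.

Such inputs cannot improve the low-noise scaling at bounded amplitude, which is the regime relevant to a perturbative model. For any input, discrete or not, let $R=I(X;X+W')/N$, where $W'$ is independent AWGN of variance $D$. This is the rate predicted from the effective SNR.

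**Corollary.** *In the cases of Theorem 2, uniformly over all inputs with $E\|X\|^4\le B$,*

$$R\le\tfrac23\ln(1/\sigma_w^2)+O(1)\qquad\text{as }\sigma_w\to0 .$$

*The constant depends on the link, $n$, and $B$. Unshaped Gaussian symbols attain the same order.*

*Proof.* The map $F(x)-\theta_xx$ is homogeneous of degree three and smooth away from zero. Hence

$$\lambda(x+w)\le2\lambda(x)+C(\|x\|^4+\|w\|^4)\|w\|^2 .$$

The entropy power of $X+W'$ is $De^R$, so (8) gives $a_*D^3e^{3R}\le2D+C(BD+D^3)$. Now use $D\ge\sigma_w^2$. For the last claim, take Gaussian symbols with $\theta=0$ and $P=\sigma_w^{2/3}$. ∎

## V. Two Further Scenarios

### A. Dual-Polarization System with Unbounded Growth

The growth condition of [1] can be met by a dispersive Manakov link. The construction applies two known ideas to subcarriers: four-dimensional constant modulus [15] and polarization balancing [16].

**Theorem 3.** *In (2), let $d=2$, $\nu=0$, $g\equiv1$, and $n\ge10$. Let $M$ be a nonzero integer multiple of $n^2$ (a Talbot length). There are selections with a constant phase and $P_x/P\to1$ such that*

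$$I_\eta\ge\Big(\frac14-\frac9{4n}\Big)\ln P-O(1)\qquad\text{as }P\to\infty .$$

*Every selection satisfies $I_\eta\le\big(\frac14+\frac3n+o(1)\big)\ln P_x$ as $P_x\to\infty$.*

*Proof.* All terms with $ab\ne0$ vanish. Writing $x_k\in\mathbb C^2$ for subcarrier $k$,

$$F_k=\frac{\gamma L}n\Big(\|x\|^2+\sum_lx_lx_l^\dagger-\|x_k\|^2\Big)x_k . \tag{14}$$

*Lower bound.* Let $\mathbf s_k\in\mathbb R^3$ be the Stokes vector of $x_k$, which represents the traceless part of $x_kx_k^\dagger$. Define

$$\Psi(x)=\Big(\|x_1\|^2-2,\ \dots,\ \|x_n\|^2-2,\ \sum_k\mathbf s_k\Big)\in\mathbb R^{n+3}.$$

Choose a zero of $\Psi$ whose Stokes vectors form a regular polygon. The Stokes map is a submersion away from zero. The planes orthogonal to the $\mathbf s_k$ span $\mathbb R^3$. Hence $\Psi$ is a submersion on a small ball $U$ around this zero.

Accept $x$ when $x/\sqrt P\in U$ and $\|\Psi(x/\sqrt P)\|\le P^{-3/2}$. Then $\eta\ge cP^{-3(n+3)/2}$ and $P_x/P\to1$. With $\theta=\gamma LP(3n-2)/n$, (14) gives $\|\xi\|\le C$ for every accepted block. Substitution in (11), with $N=2n$, proves the lower bound.

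*Upper bound.* Suppose that $\|x\|\le1$ and $\lambda(x)\le\epsilon^2$. By (14), some bounded Hermitian $2\times2$ matrix $B$ satisfies

$$\|(B-\|x_k\|^2)x_k\|\le C\epsilon\quad\text{for all }k .$$

We may take $B$ from a fixed net of $O(\epsilon^{-4})$ matrices.

Fix $B$ and write $x_k=\sqrt v\,e$ with $\|e\|=1$. Then $|e^\dagger Be-v|\sqrt v\le C\epsilon$, and the volume element is proportional to $v\,dv\,de$. Each range $2^{-j-1}\le v\le2^{-j}$ contributes $O(2^{-j/2}\epsilon)$, so each subcarrier is confined to volume $O(\epsilon)$. The total volume is $O(\epsilon^{n-4})$.

It follows that $\lambda^{-t}$ is locally integrable for $0<t<(n-4)/2$. Applying (5) with $\psi=e^{-\|x\|^2/P_x}\lambda^{-t}$, homogeneity and Jensen's inequality give

$$P_h\le C_tP_x^{1-3t/N}D^{t/N}.$$

Use Lemma 1 and $D\ge\sigma_w^2$, and let $t\uparrow(n-4)/2$. ∎

Thus Theorem 2(b) fails for $\nu=0$. The example is a statement about the block model, which does not charge for the long cyclic prefix that it would need.

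### B. Finite Memory and Arbitrarily Long Blocks

Theorem 2 does not control how $V$ depends on $n$. A uniform result holds for the time-domain triplet model used in perturbative compensation [17]:

$$F_k=\sum_{|a|,|b|\le m}C_{a,b}\,(x_{k+a+b}^\dagger x_{k+a})\,x_{k+b},\qquad x_k\in\mathbb C^d,\ k\in\mathbb Z. \tag{15}$$

We take $m\ge2$, a constant phase $\theta$, and the energy-conservation symmetry $C_{a,-b}=\overline{C_{a,b}}$. Independent selected blocks are concatenated, so inter-block NLI is included. Powers are averaged over one block.

By the symmetry, the conjugate of the $(a,b)$ term of $x_k^\dagger F_k$ is the $(a,-b)$ term at time $k+b$. The average of $E[X_k^\dagger F_k]$ is therefore real, and (4) and Lemma 1 still apply.

**Theorem 4.** *Let $\chi=|C_{m,m}|^2$ if $d=1$, and $\chi=|C_{m,m}C_{m,m-1}|$ if $d=2$. If $\chi>0$, then for every block length, power, and acceptance set,*

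$$\sigma_\xi^2\ge\frac\chi8P_h^3,\qquad I_\eta\le\ln\big(1+\mathrm{SNR}(\chi/8)\big).$$

*Proof.* Put $K=\pi\Gamma(1/3)$. For an invertible $d\times d$ matrix $A$, a vector $b$, and $\beta>0$,

$$\int_{\mathbb C^d}e^{-\beta\|A\bar v+b\|^2}\prod_r|v_r|^{-4/3}\,dv\le K^d\beta^{-d/3}|\det A|^{-2/3}. \tag{16}$$

To see this, make $A$ triangular by a QR factorization and integrate one coordinate at a time. By rearrangement, each integral is largest when its Gaussian factor is centered at zero.

Condition on all symbols before time $k$, and write $v=x_k$. We identify $d$ NLI components that form a vector $\zeta_k=A_k\bar v+b_k$, with $A_k$ and $b_k$ fixed by the conditioning.

*For $d=1$,* take $\zeta_k=\xi_{k-2m}$. Only its $(m,m)$ term contains $v$, so $|\det A_k|=\chi^{1/2}|x_{k-m}|^2$.

*For $d=2$,* split each $\xi_j$ into its components parallel and orthogonal to $x_{j+m}$. Take $\zeta_k=(\xi^\parallel_{k-2m},\xi^\perp_{k-2m+1})$, and put $\Omega_k=|\det(x_{k-1},x_k)|$. Terms with $b=m$ have no orthogonal component, so $\zeta_k$ does not involve $x_{k+1}$. Up to unit factors, its two parts containing $v$ are

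$$C_{m,m}\|x_{k-m}\|\,v^\dagger x_{k-m},\qquad C_{m,m-1}\frac{\Omega_{k-m+1}}{\|x_{k-m+1}\|}\,v^\dagger x_{k-m+1}.$$

Hence

$$|\det A_k|=\chi\,\Omega_{k-m+1}^2\frac{\|x_{k-m}\|}{\|x_{k-m+1}\|}.$$

In orthonormal coordinates parallel and orthogonal to $x_{k-1}$, we also have $|v_1v_2|\le\Omega_k\|x_k\|/\|x_{k-1}\|$.

In both cases, (5) and (16) give

$$h(X_k\mid\text{past})\le\beta E\|\zeta_k\|^2+d\ln K-\frac d3\ln\beta+\frac43E\ln\prod_r|v_r|-\frac23E\ln|\det A_k| .$$

The logarithms are integrable, because every finite marginal has a density bounded by a multiple of a Gaussian density.

Now average over one block. By periodicity of the input law, all terms $E\ln\|X_j\|$ and $E\ln\Omega_j$ cancel. The average of $E\|\zeta_k\|^2$ is $d\sigma_\xi^2$. The chain rule yields

$$h(X)/N\le\beta\sigma_\xi^2+\ln K-\tfrac13\ln(\beta\chi).$$

Optimizing $\beta$ gives

$$\sigma_\xi^2\ge\frac{e^2}{3\,\Gamma(1/3)^3}\,\chi P_h^3 .$$

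The numerical factor is $0.128\ldots>1/8$, and Lemma 1 completes the proof. ∎

This theorem covers two polarizations without any offset. Its constant depends on the outermost coefficients, so it gives no bound as $m\to\infty$.

## VI. Conclusion

For periodic single-polarization blocks with $n\ge4$, first-order Kerr NLI lies exactly on the boundary $n'=n/3$ identified in [1], outside a finite set of dispersion values. The selection bound with an AWGN metric then has a finite ceiling for every cost function, and thresholding the NLI energy nearly attains it at high SNR. Saturation also holds for offset polarizations, isolated blocks, and the finite-memory model under the hypotheses of Theorems 2 and 4. Aligned polarizations at a Talbot length give unbounded growth.

We have not estimated $V$ or its dependence on $n$ for the untruncated kernel (2). We also leave open whether exceptional dispersion values exist in one polarization, and what happens for aligned polarizations at generic dispersion in (2). Higher-order terms and signal–noise interaction are outside the models considered here.
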